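# The Approximation Threshold of Visual Attention under Bounded Anisotropy and Drift

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how far the guarantees for Mean Squared Error (MSE)-based feature selection in Visual-Inertial Navigation (VIN) can be improved, within the linearized, known-attitude model of Vafaee et al. The answer involves two numbers computed from the inertial prior alone: an anisotropy $\chi\ge3$ and a drift $\eta\ge0$. If $\eta<1$, both the greedy and the linearization-based selector attain a fraction $(1-\eta)/\chi$ of the optimal MSE reduction, for every budget, pixel noise, and landmark geometry. Conversely, for any bounds $\bar\chi>3$ and $0<\bar\eta\le1$ on these numbers, guaranteeing a constant above $(1-\bar\eta)/\bar\chi$ is NP-hard. The threshold therefore approaches $1/3$ for isotropic priors with little drift. The hard instances come from an accelerometer model and static landmarks seen by a pinhole camera. They use long horizons, accurate sensors, and landmarks that leave and re-enter the image. The same construction shows, with no complexity assumption, that the factor is tight for both selectors and that the submodularity ratio can be arbitrarily small.

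## I. Introduction

A robot with limited computation can track only some of the features that it detects. Carlone and Karaman [2] choose these features by predicting the information that each will supply over a future horizon. Sampling methods [3] and faster greedy methods [4] have since been developed for this task.

The closest work to the present study is that of Vafaee, Behzad, Siami, Carlone, and Jadbabaie [1], who maximize the reduction in MSE. They analyze greedy selection through the submodularity ratio and curvature [5], [6]. They also propose a selector that sorts the features once by a first-order score, and justify it when each feature carries very little information. In their experiments the two methods perform almost identically, and they list tighter bounds as a direction for further work.

Related guarantees are known for general sensors. Chamon, Pappas, and Ribeiro [7] prove a greedy factor $1-e^{-a}$, where $a$ is the smallest eigenvalue of the prior information matrix divided by the largest eigenvalue of the full one. For rank-one measurements, Harshaw et al. [8] bound the submodularity ratio in terms of a signal-to-noise ratio. Mussmann [9] determines, up to a constant, the greedy ratio for the remaining error in terms of the largest leverage score. All of these guarantees become vacuous as the measurement noise tends to zero.

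On the negative side, sensor selection for Kalman filtering admits no constant-factor approximation unless P = NP [10]. Reductions of this kind choose the system and sensor matrices freely. In VIN, the prior comes from an integrator, and each information matrix comes from a single point in space. General hardness results therefore leave open whether a method that exploits this geometry could do much better.

*Our contributions*: In this work,

- we prove the factor $(1-\eta)/\chi$ for the greedy and linearization-based selectors whenever $\eta<1$, with no small-increment assumption (Theorem 1).
- we encode systems of linear equations in pinhole-camera scenes, using only the field-of-view test to control visibility (Proposition 1).
- we deduce that, unless P = NP, no polynomial-time algorithm has a better constant factor under given bounds $\bar\chi>3$ and $0<\bar\eta\le1$ (Theorem 2 and Corollary 1). On these classes, the cheapest selector of [1] is already optimal in the worst case.
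- we construct scenes on which the two selectors come arbitrarily close to their guarantee, and on which the submodularity ratio is arbitrarily small (Theorem 3).

The longer proofs are collected in the Appendix.

## II. Preliminaries and Problem Definition

### A. Notations

The Euclidean and Frobenius norms are $|\cdot|$ and $\|\cdot\|_F$. For random vectors, $\langle a,b\rangle=\mathbb E[a^\top b]$ and $\|a\|^2=\langle a,a\rangle$. The standard basis of $\mathbb R^3$ is $e_1,e_2,e_3$, and $\mathbf 1$ denotes an indicator.

### B. Forward-simulation Optimization

Frames $j=0,\dots,T$ occur at times $t_j=j\delta$. The vector $x=(p_j,v_j,b_j)_{j=0}^T$ stacks the errors in position, velocity, and accelerometer bias. Its prior is $\mathcal N(0,\Omega_\emptyset^{-1})$. Each feature $l\in\mathsf U$ has an information matrix $\Delta_l$. Put
$$\Sigma_{\mathsf S}=\Big(\Omega_\emptyset+\sum_{l\in\mathsf S}\Delta_l\Big)^{-1},\qquad \Phi=\operatorname{tr}\Sigma_\emptyset,\qquad f(\mathsf S)=\Phi-\operatorname{tr}\Sigma_{\mathsf S}.$$
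Given these matrices and a budget $\kappa$, the problem of [1] is
$$\mathrm{OPT}=\max\{f(\mathsf S):\mathsf S\subseteq\mathsf U,\ |\mathsf S|\le\kappa\}.\tag{1}$$

### C. IMU Model

Our guarantee allows any positive definite $\Omega_\emptyset$. Our lower bounds use the Inertial Measurement Unit (IMU) model of [1], [2], written in continuous time:
$$dp=v\,dt,\qquad dv=-R(t)b\,dt+\sigma\,dW,\qquad db=\sigma\,dW'.\tag{2}$$
Here $R(t)$ equals the known attitude $R_j$ on $[t_j,t_{j+1})$. The standard Brownian motions $W,W'$ and the nondegenerate Gaussian initial state are independent. Remark 2 treats a sampled accelerometer.

### D. Vision Model

The camera follows a planned path $c(t)$. Landmark $l$ lies at $\Lambda_l$ and is visible in the frames $\mathsf V_l$. Let $P_{lj}$ be the orthogonal projector onto the plane perpendicular to $\Lambda_l-c(t_j)$. The linearized measurements are
$$z_{lj}=P_{lj}(p_j-y_l)+w_l^{-1/2}\epsilon_{lj},\qquad j\in\mathsf V_l,$$
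where $y_l$ is the unknown landmark error, $w_l>0$, and the $\epsilon_{lj}$ are independent standard Gaussian vectors. Eliminating $y_l$ gives the Schur complement used in [1], [2]:
$$x^\top\Delta_lx=w_l\min_{y\in\mathbb R^3}\sum_{j\in\mathsf V_l}|P_{lj}(p_j-y)|^2.\tag{3}$$

A *statistic* of $\mathsf S$ is a linear combination of its measurements in which every $y_l$ cancels. A hat denotes conditional expectation given these statistics. Then $\Sigma_{\mathsf S}=\operatorname{Cov}(x-\hat x)$ and $f(\mathsf S)=\|\hat x\|^2$.

**Definition 1.** An instance is a *scene* if its prior comes from (2), its features satisfy (3) with a common weight, and each $\mathsf V_l$ is exactly the set of frames in which $\Lambda_l$ projects into the rectangular image of a rigidly mounted pinhole camera. Every landmark must be visible in frame 0. No bound is placed on the angular rate.

### E. Anisotropy and Drift

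A constant velocity error $a\in\mathbb R^3$ produces the state error $\Psi a=(t_ja,a,0)_{j=0}^T$. We have $\Psi^\top\Psi=BI$, where $B=\sum_j(1+t_j^2)$. Thus
$$Y=\Psi^\top x/B,\qquad d_j=(p_j-p_{j-1})/\delta$$
are the best-fitting constant velocity error and the mean velocity error over one frame.

**Definition 2.** Under the prior, let $\lambda=\lambda_{\min}(\operatorname{Cov}Y)$. The *anisotropy* and the *drift* are
$$\chi=\frac{\Phi}{B\lambda},\qquad \eta=\frac1\lambda\max_{1\le j\le T}\|d_j-Y\|^2.$$

Since $\Phi\ge B\operatorname{tr}\operatorname{Cov}Y$, we have $\chi\ge3$. When the initial velocity error dominates all other errors, $\eta$ is close to zero. In that case, $\chi$ is close to the trace of the initial velocity covariance divided by its smallest eigenvalue.

## III. Approximation Methods

Define
$$r_l(\mathsf S)=\operatorname{tr}(\Sigma_{\mathsf S}^2\Delta_l),\qquad s_l(\mathsf S)=\operatorname{tr}(\Sigma_{\mathsf S}\Delta_l),\qquad \mu=(1-\eta)B\lambda=\frac{1-\eta}{\chi}\Phi.$$
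The *greedy* selector [1, Algorithm 1] adds a feature of largest marginal gain $\kappa$ times. The *linearization-based* selector [1, Algorithm 4] returns the $\kappa$ features with the largest $r_l(\emptyset)$.

Camera geometry enters the analysis through one fact: no arrangement of bearings hides all three components of velocity.

**Lemma 1.** Let $m_l=w_l\min_{\tau}\sum_{j\in\mathsf V_l}(t_j-\tau)^2$. Then $\operatorname{tr}(\Psi^\top\Delta_l\Psi)\ge m_l$.

*Proof.* Let the columns of $M$ be minimizers in (3) for $\Psi e_1,\Psi e_2,\Psi e_3$. The trace equals $w_l\sum_{j\in\mathsf V_l}\|P_{lj}(t_jI-M)\|_F^2$. Let $\tau$ be the middle eigenvalue of $(M+M^\top)/2$. By interlacing, the range of $P_{lj}$ contains a unit vector $a$ with $a^\top Ma=\tau$. Hence $\|P_{lj}(t_jI-M)\|_F\ge|a^\top(t_jI-M)a|=|t_j-\tau|$. ∎

**Lemma 2.** For all $\mathsf S$ and $l$, we have $r_l(\mathsf S)\ge(\mu-f(\mathsf S))\,s_l(\mathsf S)$.

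*Proof.* Let $\zeta=\operatorname{tr}(\Psi^\top\Delta_l\Psi)$. If $\zeta=0$, then $|\mathsf V_l|\le1$ by Lemma 1, so $\Delta_l=0$. Otherwise, take $x\sim\mathcal N(0,\Sigma_{\mathsf S})$ and set $a=\Delta_l^{1/2}x$ and $b=\Delta_l^{1/2}\Psi Y$. Since $0\preceq\Sigma_\emptyset-\Sigma_{\mathsf S}\preceq f(\mathsf S)I$,
$$\|a\|^2=s_l(\mathsf S),\qquad\|b\|^2\ge\big(\lambda-f(\mathsf S)/B\big)\zeta,\qquad\|d_j-Y\|^2\le\eta\lambda.$$
The vectors $\pi_j=p_j-t_jY$ therefore satisfy $\|\pi_j-\pi_i\|^2\le\eta\lambda(t_j-t_i)^2$. Choosing their mean as $y$ in (3) gives
$$\|a-b\|^2\le\frac{w_l}{|\mathsf V_l|}\sum_{\substack{i,j\in\mathsf V_l\\ i<j}}\|\pi_j-\pi_i\|^2\le\eta\lambda m_l\le\eta\lambda\zeta.$$
Expanding $(\langle a,b\rangle-\|a\|^2)^2\ge0$ now yields
$$\langle a,b\rangle^2\ge\|a\|^2\big(\|b\|^2-\|a-b\|^2\big)\ge s_l(\mathsf S)\,(\mu-f(\mathsf S))\,\zeta/B.$$
On the other hand, $\langle a,b\rangle=\operatorname{tr}(\Sigma_{\mathsf S}\Delta_l\Psi\Psi^\top)/B$. By Cauchy–Schwarz,
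$$\langle a,b\rangle^2\le\|\Delta_l^{1/2}\Sigma_{\mathsf S}\|_F^2\,\|\Delta_l^{1/2}\Psi\Psi^\top\|_F^2/B^2=r_l(\mathsf S)\,\zeta/B.$$
Comparing the two bounds proves the claim. ∎

**Theorem 1.** Suppose that the features have the form (3) and that $\eta<1$. For every budget, the output $\mathsf S$ of either selector satisfies
$$f(\mathsf S)\ge\frac{1-\eta}{\chi}\,\mathrm{OPT}.$$

*Proof.* See Appendix B. ∎

**Remark 1.** An independent initial position error changes neither $f$ nor the scores, because each $\Delta_l$ annihilates translations. Its covariance may therefore be sent to zero before computing $\chi$ and $\eta$.

Suppose also that $v(0)\sim\mathcal N(0,\sigma_v^2I)$ is independent of the other error sources, and that $\|v(t)-v(t')\|^2$ and $\|b(t)\|^2$ are at most $\varrho\sigma_v^2$, with $\varrho<1$. Then $\lambda\ge\sigma_v^2$ and $\Phi\le(3+2\varrho)B\sigma_v^2$. Since $Y$ is a weighted average of the $v(t)$, we also have $\eta\le\varrho$. The factor is thus at least $(1-\varrho)/(3+2\varrho)$.

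For example, take $\sigma_v=0.1$ m/s, a constant bias with standard deviation $0.01$ m/s² per axis, noise density $0.002$ m/s²/√Hz, and a one-second horizon. The factor exceeds $0.31$ at every pixel noise.

## IV. Limits of Approximation

Throughout this section, fix rational numbers $\chi_0\ge3$ and $\eta_0\in[0,1]$, and put $\beta_0=(1-\eta_0)/\chi_0$. An *$\varepsilon$-scene* is a scene with $|\chi-\chi_0|\le\varepsilon$ and $|\eta-\eta_0|\le\varepsilon$.

### A. Encoding Equations in a Scene

A *midpoint system* has variables $q_1,\dots,q_n$ and $m$ equations of the form
$$q_l-2q_{l'}+q_{l''}=0.$$
Taking $l=l''$ expresses an equality. Variables $1,2,3,4$ are the *terminals*. The corresponding scene will have one landmark per variable and one additional landmark $*$. An equation is *active* for $\mathsf S\subseteq\{*,1,\dots,n\}$ if $\mathsf S$ contains all its variables.

**Definition 3.** Let $Q\ge1$. A set $\mathsf S$ is

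- *$Q$-tied* if it contains $*,1,2,3,4$, and each of $q_2-q_1$, $q_3-q_1$, $q_4-q_1$ is a linear combination of the left sides of active equations, with coefficients in $[-Q,Q]$.
- *$Q$-loose* if every assignment of values in $[-1,1]$ to the terminals extends to some $q\in[-Q,Q]^n$ satisfying all active equations.

**Proposition 1.** Fix $\varepsilon>0$. Given a midpoint system and an integer $Q$, one can construct an $\varepsilon$-scene and its rational information matrices, in time polynomial in $n+m+Q$, such that

(a) $f(\mathsf S)\ge(1-\varepsilon)\Phi$ for every $Q$-tied $\mathsf S$;

(b) $f(\mathsf S)\le(\beta_0+\varepsilon)\Phi$ for every $Q$-loose $\mathsf S$;

(c) $f(\{1\})\ge(\beta_0-\varepsilon)\Phi$.

*Proof.* See Appendix B. ∎

In the construction, the camera moves past a distant, narrow cluster of landmarks. Its vertical velocity is easy to measure. The remaining errors resemble a change of scale or a motion along the line of sight, and their faint signal is confounded with an unknown offset for each landmark. When three landmarks are viewed in quick succession, the accelerometer cancels the camera's vertical motion and reveals one second difference of the offsets. The faint signal can be recovered when these differences link the terminals.

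### B. Polynomial-time Algorithms

We use the following result of Bellare et al. [11], in the form stated in [12]. It holds with any constant in place of 3.

**Proposition 2 (Gap exact cover).** Given a finite set $\mathsf E$, a family $\mathcal F$ of its subsets, and an integer $\nu$, it is NP-hard to distinguish the following cases: (i) some $\nu$ members of $\mathcal F$ partition $\mathsf E$; (ii) no collection of at most $3\nu$ members covers $\mathsf E$.

**Theorem 2.** For every fixed $\varepsilon\in(0,1/4)$, it is NP-hard to distinguish $\varepsilon$-scenes with $\mathrm{OPT}\ge(1-\varepsilon)\Phi$ from $\varepsilon$-scenes with $\mathrm{OPT}\le(\beta_0+\varepsilon)\Phi$.

*Proof.* As in [12], [13], we represent an exact cover by a sparse linear combination. Let $J$ be the least power of two with $J\ge\max\{2,|\mathsf E|\}$. Make one copy of the following system for each $k\in\{2,3,4\}$. The copies share only variable 1.

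Introduce a variable $q_e$ for each $e\in\mathsf E$. For each $\mathsf A\in\mathcal F$, form a complete binary tree with $J$ leaves, consisting of the elements of $\mathsf A$ and repetitions of variable 1. Each internal node is a new variable, constrained to be the midpoint of its children. The root satisfies
$$q_{\mathsf A}-q_1=\frac1J\sum_{e\in\mathsf A}(q_e-q_1).\tag{4}$$
Form one more such tree for $\mathsf E$, with terminal $k$ as its root.

Let $n_1$ count the landmarks introduced so far in all copies, including $*$. In each copy, join every $q_{\mathsf A}$, $\mathsf A\in\mathcal F$, to $q_1$ by a chain of equalities through $n_1+1$ new variables. Set
$$\kappa=n_1+3\nu(n_1+1),\qquad Q=2J+1,$$
and apply Proposition 1.

In case (i), select the first $n_1$ landmarks and, in each copy, the chains of the partition. By (4), $q_k-q_1$ is the sum of $q_{\mathsf A}-q_1$ over the partition, and the chains make each term zero. This derivation uses each equation at most once, with coefficient at most one in absolute value. The selection is therefore $Q$-tied.

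In case (ii), a feasible selection contains at most $3\nu$ complete chains. Each copy thus has an element $e$ that lies in no set with a complete chain. Given terminal values, put $q_e=q_1+J(q_k-q_1)$, give the other elements the value $q_1$, and fill the trees by averaging. Both ends of every complete chain then equal $q_1$. Split each incomplete chain at an unselected variable, and make it constant on either side. All active equations hold, and all values lie in $[-Q,Q]$. Every feasible selection is therefore $Q$-loose. ∎

**Corollary 1.** Assume P ≠ NP, and fix $\bar\chi>3$ and $0<\bar\eta\le1$. On scenes with $\chi\le\bar\chi$ and $\eta\le\bar\eta$, the best constant factor for (1) achievable in polynomial time is exactly $(1-\bar\eta)/\bar\chi$. On the same scenes, the minimum MSE has no polynomial-time constant-factor approximation.

*Proof.* Theorem 1 gives achievability, which is trivial for $\bar\eta=1$. For the converse, take $\chi_0$ and $\eta_0$ just below the bounds, and then take $\varepsilon$ small. Since $f$ can be evaluated exactly, any factor above $(\beta_0+\varepsilon)/(1-\varepsilon)$ separates the cases of Theorem 2. The minimum MSE is at most $\varepsilon\Phi$ in one case and at least $(2/3-\varepsilon)\Phi$ in the other. ∎

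In particular, the hypothesis $\eta<1$ is necessary: with $\bar\eta=1$, no positive constant is achievable unless P = NP.

### C. Greedy and Linearization-based Selection

The submodularity ratio [5], [6] is the largest $\gamma$ such that, for all $\mathsf R,\mathsf S\subseteq\mathsf U$,
$$\sum_{l\in\mathsf R\setminus\mathsf S}\big[f(\mathsf S\cup\{l\})-f(\mathsf S)\big]\ge\gamma\,\big[f(\mathsf R\cup\mathsf S)-f(\mathsf S)\big].$$

**Theorem 3.** Fix either selector, with ties broken by a fixed order. For every $\kappa\ge11$ and $\varepsilon>0$, there is an $\varepsilon$-scene with at most $6\kappa+11$ landmarks on which the selector obtains at most $(\beta_0+\varepsilon)\,\mathrm{OPT}$ and $\gamma\le\varepsilon$.

*Proof.* For each $k\in\{2,3,4\}$, create $\kappa+1$ chains $q_1=q_l=q_{l'}=q_k$, each with two new variables, called partners. A set containing no pair of partners is 1-loose. Apply Proposition 1 with a small tolerance $\varepsilon'$.

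We use the deletion argument for priority algorithms [14]. Run the selector one feature at a time. Whenever it chooses a variable that has a partner, delete that partner from the scene. No deleted landmark is ever chosen, so the selector makes the same choices when rerun on the reduced scene. Its value is at most $(\beta_0+\varepsilon')\Phi$.

An intact chain remains for each $k$. These chains, the terminals, and $*$ form a 1-tied set $\mathsf R$ of size 11. Hence $\mathrm{OPT}\ge(1-\varepsilon')\Phi$.

Finally, every set $\{1,l\}$ is 1-loose. Parts (a)–(c) of Proposition 1, with $\mathsf S=\{1\}$, give $\gamma\le20\varepsilon'/(2/3-2\varepsilon')$. Taking $\varepsilon'$ small proves both claims. ∎

The greedy factor $(1-e^{-\alpha\gamma})/\alpha$ used in [1], where $\alpha$ is the curvature, is at most $\gamma$. For $\chi_0=3$ and $\eta_0=0$, it tends to zero on these scenes even with exact parameters. The true ratio tends to $1/3$.

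## V. Concluding Remarks

Under bounds $\bar\chi>3$ and $0<\bar\eta\le1$, sorting the first-order scores gives the best worst-case constant available in polynomial time, unless P = NP. The lower bound holds for the sensor geometry of VIN itself.

The study has two limitations. First, the guarantee concerns MSE reduction and never exceeds $1/3$, so earlier bounds can be better when measurements are very weak. Second, the hard scenes have long horizons, very accurate sensors, unrestricted angular rates, and interrupted tracks. They do not describe typical performance. Our lower bounds leave two cases unaddressed:

- *Uninterrupted tracks:* landmarks never return to the image after leaving it.
- *Fixed hardware:* the noise levels, frame rate, and horizon are prescribed.

## Appendix

### A. Background

The upper bound below is equivalent to [9, Lemma 2].

**Lemma 3.** For $C\succ0$ and $\Delta\succeq0$, let $r=\operatorname{tr}(C^2\Delta)$ and $s=\operatorname{tr}(C\Delta)$. Then
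$$\frac r{1+s}\le\operatorname{tr}C-\operatorname{tr}(C^{-1}+\Delta)^{-1}\le\frac{r\operatorname{tr}C}{r+\operatorname{tr}C}.$$

*Proof.* Let $C^{1/2}\Delta C^{1/2}$ have eigenvalues $\theta_i$ and orthonormal eigenvectors $u_i$. Put $c_i=u_i^\top Cu_i$. The middle expression is $\sum_ic_i\theta_i/(1+\theta_i)$, while $r=\sum_ic_i\theta_i$ and $\operatorname{tr}C=\sum_ic_i$. The lower bound follows from $\theta_i\le s$, and the upper bound from Jensen's inequality. ∎

### B. Missing Proofs

#### 1) Proof of Theorem 1

Let $r$ be the sum of the $\kappa$ largest scores $r_l(\emptyset)$. Lemma 3 gives $\mathrm{OPT}\le\Phi r/(\Phi+r)$. By Lemmas 2 and 3, the linearization-based selector obtains at least
$$\frac r{1+r/\mu}\ge\frac{\mu r}{\Phi+r}\ge\frac\mu\Phi\,\mathrm{OPT}.$$

For greedy selection, write $\mathrm{OPT}=\omega\Phi$, where we may assume $0<\omega<1$. Let $\mathsf S_i$ be the set after $i$ steps, and put $f_i=f(\mathsf S_i)$. Suppose that $f_\kappa<\omega\mu$. Then $\mu_i=\mu-f_i$ lies in $(0,\mu]$ for every $i\le\kappa$.

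Let $\mathsf S^\star$ be optimal. Apply the upper bound of Lemma 3 to $C=\Sigma_{\mathsf S_i}$ and the features of $\mathsf S^\star\setminus\mathsf S_i$. Rearranging gives
$$\sum_{l\in\mathsf S^\star\setminus\mathsf S_i}r_l(\mathsf S_i)\ge\frac{(\mathrm{OPT}-f_i)(\Phi-f_i)}{\Phi-\mathrm{OPT}}\ge\frac{\omega(\Phi-\mu)^2}{(1-\omega)\Phi}\ge\frac{\omega\mu}{1-\omega},$$
where the last step uses $\Phi\ge3\mu$. Some unselected feature therefore has $r_l(\mathsf S_i)\ge\bar r$, where $\bar r=\omega\mu/(\kappa(1-\omega))$. By Lemmas 2 and 3, its marginal gain is at least $\bar r\mu_i/(\bar r+\mu_i)$. Consequently,
$$\frac1{\mu_{i+1}}\ge\frac1{\mu_i}+\frac{\bar r}{\mu_i^2}\ge\frac1{\mu_i}+\frac{\bar r}{\mu^2}.$$
Summing over the $\kappa$ steps gives $\mu_\kappa\le(1-\omega)\mu$, a contradiction. ∎

#### 2) Proof of Proposition 1

We first fix a large integer $K$, depending only on $\varepsilon$ and $\chi_0$. We then choose a multiple $L$ of $m+1$ that is polynomially large in $n+m+Q$. Constants in $O(\cdot)$ depend only on $\chi_0$. The notation $O^*(\cdot)$ hides a polynomial in $n+m+Q$ whose coefficients may depend on $K$ and $\chi_0$, but not on $L$. For random quantities, both refer to the norm $\|\cdot\|$.

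**Step 1: The scene.** Set
$$\delta=L^{-10},\quad t_T=K^2,\quad\sigma=L^{-1},\quad w=L^{10},\quad D=L^6,\quad\ell=L^{-4}.$$
The path is $c(t)=(t,0,t^3)$. The landmarks are $\Lambda_l=(a_l,h_l,D)$, where
$$a_l=lL^{-2},\quad h_l=a_l^2\quad(1\le l\le n),\qquad(a_*,h_*)=(0,1).$$

A *burst* consists of $L^4$ consecutive frames in which a single landmark is visible. It lasts less than $L^{-6}$. A *window* with center $\tau$ and pattern $(l,l',l'')$ has bursts of these landmarks starting at $\tau-\ell$, $\tau$, and $\tau+\ell$, respectively.

The $i$th equation receives a window with its own pattern and center $i/(m+1)$. Terminal $k$ receives a window with pattern $(k,*,k)$ and center $k$. Frame 0 sees every landmark, and all remaining frames see none.

We realize this schedule by choosing attitudes. Mount the camera so that the body axis $e_3$ passes through the midpoint of one side of the image, and so that the field of view lies in the body half-space $e_2^\top z\le0$. Near this axis, the field of view coincides with the half-space. In the landmark plane, consider the half-planes
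$$h-2a_la+a_l^2\le L^{-4}/2,\qquad h\ge1/2,\qquad h\le2,\qquad h\le-1.$$
They contain, respectively, only $l$, only $*$, all landmarks, and no landmark.

For each frame before time 5, take the appropriate half-plane and aim the body axis at its boundary point nearest $De_3$. Then roll the camera until the half-space cuts out this half-plane. Every landmark is within angle $O(1/D)$ of the axis, so visibility is as prescribed. Moreover,
$$R(t)e_3=e_3+O(1/D)\qquad(0\le t<5).\tag{5}$$
Every landmark is at distance at least $L^{-4}/5$ from the boundary lines. We may therefore round the attitudes to rational rotations with $O(\log L)$ bits, using rational quaternions, without affecting visibility or (5).

For $t\ge5$, set $R(t)e_2=e_3$. This hides all landmarks, since $D>K^6$. On $[5,5+K)$, take $R(t)e_3=e_2$. Afterwards, let $R(t)e_3$ alternate between $-e_2$ and $e_2$ on successive unit intervals.

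Finally, let $g_1,\dots,g_4$ be independent centered Gaussians with variances $1$, $1-\eta_0$, $\chi_0-2$, and $\eta_0$. The initial state is
$$p(0)=0,\qquad v(0)=(g_1,g_2,g_3),\qquad b(0)=-(g_4/K)e_3,$$
plus independent $\mathcal N(0,\sigma^2I_9)$ noise. The covariance of $x$ is positive definite. It and the matrices (3) are rational and can be computed in time polynomial in $L$.

**Step 2: Anisotropy and drift.** Put $Y_0=(g_1,g_2+g_4,g_3)$, whose covariance is $\operatorname{diag}(1,1,\chi_0-2)$. For large $L$, integrating (2) gives
$$v(t)=Y_0-\varphi(t)g_4e_2+O(1/K).$$
Here $\varphi$ equals one on $[0,5]$, decreases linearly to zero at $5+K$, and then remains zero. Hence $p(t)=tY_0+O(K)$, while $b(t)=O(1/K)$. Since $B\ge(T+1)K^4/3$,
$$\|x-\Psi Y_0\|=O(\sqrt B/K),\qquad\|Y-Y_0\|=O(1/K).$$
It follows that $\lambda=1+O(1/K)$, $\Phi/B=\chi_0+O(1/K)$, and $\eta=\eta_0+O(1/K)$. For large $K$, we thus have an $\varepsilon$-scene. Conditional expectation is a contraction, so for every selection,
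$$f(\mathsf S)/\Phi=\|\hat Y_0\|^2/\chi_0+O(1/K).\tag{6}$$

All measurements occur in $[0,5]$. On this interval, (2) and (5) give
$$p(t)=g_1c(t)+g_2te_2+\theta(t)e_3+g_4\rho(t)+\xi(t),\tag{7}$$
where
$$\theta(t)=g_3t+\frac{g_4}{2K}t^2-g_1t^3.$$
The deterministic function $\rho$ satisfies $\rho(0)=\rho'(0)=0$ and $\rho''=O(1/D)$. The noise $\xi$ is independent of the $g_i$ and satisfies
$$\xi(t)=O(\sigma),\qquad\xi'(t)-\xi'(t')=O(\sigma|t-t'|^{1/2}).$$

**Step 3: Tied sets.** The vector
$$n_l(t)=De_2+\frac{Dh_l}{D-a_lt^2}\,(t^2e_1-e_3)$$
is orthogonal to both $c(t)$ and $\Lambda_l$. It is thus orthogonal to the sight lines at times 0 and $t$. Therefore $o_{lj}=n_l(t_j)^\top(z_{lj}-z_{l0})$ is a statistic. Define the random offsets $q_l=De_2^\top(p_0+w^{-1/2}\epsilon_{l0})$. By (7) and $Dw^{-1/2}=L$,
$$o_{lj}=De_2^\top p(t_j)-q_l-\mathbf 1_{l=*}\,\theta(t_j)+Le_2^\top\epsilon_{lj}+O^*(1/L).\tag{8}$$

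Consider a window whose landmarks are all selected. Average (8) over each burst, and combine the three averages with coefficients $1,-2,1$. Averaging $L^4$ frames reduces the pixel noise to $O(1/L)$. Moreover,
$$De_2^\top\big[p(t-\ell)-2p(t)+p(t+\ell)\big]=O(\ell^2+D\sigma\ell^{3/2})=O(1/L).$$
Up to an error $O^*(1/L)$, each active equation therefore reveals $q_l-2q_{l'}+q_{l''}$. Likewise, the window of terminal $k$ reveals $\theta(k)+q_*-q_k$.

If $\mathsf S$ is $Q$-tied, the equation windows give each $q_k-q_1$ with error $O^*(1/L)$. The terminal windows then give $\theta(k)-\theta(1)$ for $k=2,3,4$. These differences determine a cubic with zero constant term, so they give $g_1,g_3,g_4$ with error $O^*(1/L)$.

Landmark 1 alone gives $g_2$, since $o_{1j}/D=g_2+O^*(1/L)$ at $t_j=1+\ell$. A tied set thus has $\|Y_0-\hat Y_0\|=O^*(1/L)$, and (6) proves (a). For $\mathsf S=\{1\}$, estimating $Y_0$ by this approximation to $g_2e_2$ shows that $\|\hat Y_0\|^2\ge1-\eta_0-O^*(1/L)$. This proves (c).

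**Step 4: Loose sets.** Let $\mathsf S$ be $Q$-loose, and fix $i\in\{1,3,4\}$. We show that landmark displacements and a small acceleration can nearly cancel the effect of $g_i$ on the measurements.

Let $\vartheta$ be the coefficient of $g_i$ in $\theta$. The coefficient of $g_i$ in (7) is
$$p^{(i)}=\mathbf 1_{i=1}\,c+\vartheta e_3+\mathbf 1_{i=4}\,\rho.$$
Put $\Theta(t)=D\vartheta(t)/(D-t^3)$. By looseness and scaling, there are deterministic numbers $q_l=O^*(1)$ that satisfy the active equations and have $q_k=\Theta(k)$ for $k=1,\dots,4$. Set $q_*=0$.

For each equation window, choose an affine function that equals $q_l$ at the start of each burst of a selected landmark $l$. If all three bursts are constrained, the equation is active, and such a function exists. Otherwise, assign zero to unconstrained bursts until exactly two values are prescribed, and interpolate. For the window of terminal $k$, choose the constant $\Theta(k)$. Each function has value $O^*(1)$ at the window center and slope $O^*(L^4)$.

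Let $\phi$ be a fixed smooth function that equals one on $[-1/4,1/4]$ and is supported in $(-1/2,1/2)$. Multiply the function for the window centered at $\tau$ by $\phi((m+1)(t-\tau))$, and let $\psi$ be the sum of these products. Their supports are disjoint and lie in $(0,5)$, and $\psi''=O^*(L^4)$. Define
$$u(t)=\frac{\psi(t)e_2-t\Theta(t)e_1}{D}-\mathbf 1_{i=4}\,\rho(t),\qquad\tilde y_l=\mathbf 1_{i=1}\,\Lambda_l+\frac{q_l}De_2.$$
Since $\Theta(0)=0$, we have $u(0)=u'(0)=0$. Also $u''=O^*(L^{-2})$, so
$$\sigma^{-2}\int_0^5|u''|^2\,dt=O^*(L^{-2}).\tag{9}$$

Direct substitution gives
$$p^{(i)}+u-\tilde y_l=\Big(\frac\Theta D-\mathbf 1_{i=1}\Big)(\Lambda_l-c)+\frac{(\psi-q_l-h_l\Theta)e_2-a_l\Theta e_1}{D}.$$
At time $t_j$, the projector $P_{lj}$ annihilates the first term. The numerator of the second is $O^*(1)$ in frame 0. During a burst of a selected landmark it is $O^*(L^{-2})$, because $a_l=O^*(L^{-2})$ and $\psi$ varies by $O^*(L^4\cdot L^{-6})$. There are $3(m+4)$ bursts, so
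$$w\sum_{l\in\mathsf S}\sum_{j\in\mathsf V_l}\big|P_{lj}\big(p^{(i)}(t_j)+u(t_j)-\tilde y_l\big)\big|^2=\frac w{D^2}\,O^*(1+L^4L^{-4})=O^*(L^{-2}).\tag{10}$$

We finish with a Cameron–Martin type estimate. By Gaussianity, $\hat g_i$ is a statistic. Write it as $\sum_{l,j}\alpha_{lj}^\top z_{lj}$, where $\sum_jP_{lj}\alpha_{lj}=0$ for each $l$. Put
$$F_j=\sum_lP_{lj}\alpha_{lj},\qquad G(t)=\sum_j\max\{t_j-t,0\}\,F_j.$$
The pixel noise and the integral $\sigma\int G^\top dW$ are each independent of the remaining terms of $\hat g_i$. Hence
$$\|\hat g_i\|^2\ge w^{-1}\sum_{l,j}|\alpha_{lj}|^2+\sigma^2\int_0^5|G|^2\,dt.\tag{11}$$
Since $u(0)=u'(0)=0$,
$$\sum_jF_j^\top p^{(i)}(t_j)=\sum_{l,j}\alpha_{lj}^\top P_{lj}\big(p^{(i)}(t_j)+u(t_j)-\tilde y_l\big)-\int_0^5G^\top u''\,dt.$$
By Cauchy–Schwarz and (9)–(11), the right side is $O^*(1/L)\,\|\hat g_i\|$. On the other hand,
$$\|\hat g_i\|^2=\mathbb E[g_i\hat g_i]=\operatorname{Var}(g_i)\sum_jF_j^\top p^{(i)}(t_j).$$
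Thus $\|\hat g_i\|=O^*(1/L)$ for $i=1,3,4$. Together with $\|\hat g_2\|^2\le1-\eta_0$, this gives $\|\hat Y_0\|^2\le1-\eta_0+O^*(1/L)$. Equation (6) proves (b). ∎

**Remark 2.** The proof also applies to the sampled accelerometer of [2], with a fixed number of at least two samples per frame. There, $W$ is replaced by its piecewise linear interpolant, and the bias is held constant between frames. The bounds on $\xi$ persist. In (11), $G$ is replaced by its averages over the sampling intervals. Since $G$ is affine between frames, these averages retain at least $3/4$ of $\int|G|^2$.

## References

[1] R. Vafaee, K. Behzad, M. Siami, L. Carlone, and A. Jadbabaie, "Non-submodular visual attention for robot navigation," arXiv:2510.00942, 2025.

[2] L. Carlone and S. Karaman, "Attention and anticipation in fast visual-inertial navigation," *IEEE Transactions on Robotics*, vol. 35, no. 1, pp. 1–20, 2019.

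[3] H. K. Mousavi and N. Motee, "Estimation with fast feature selection in robot visual navigation," *IEEE Robotics and Automation Letters*, vol. 5, no. 2, pp. 3572–3579, 2020.

[4] "Efficient greedy algorithms for feature selection in robot visual localization," arXiv:2511.20894, 2025.

[5] A. Das and D. Kempe, "Submodular meets spectral: Greedy algorithms for subset selection, sparse approximation and dictionary selection," in *Proc. ICML*, 2011.

[6] A. A. Bian, J. M. Buhmann, A. Krause, and S. Tschiatschek, "Guarantees for greedy maximization of non-submodular functions with applications," in *Proc. ICML*, 2017.

[7] L. F. O. Chamon, G. J. Pappas, and A. Ribeiro, "Approximate supermodularity of Kalman filter sensor selection," *IEEE Transactions on Automatic Control*, vol. 66, no. 1, pp. 49–63, 2021.

[8] C. Harshaw, M. Feldman, J. Ward, and A. Karbasi, "Submodular maximization beyond non-negativity: Guarantees, fast algorithms, and applications," in *Proc. ICML*, 2019.

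[9] S. Mussmann, "The approximation ratio for the risk of myopic Bayesian active learning for linear regression," arXiv:2607.06642, 2026.

[10] L. Ye, N. Woodford, S. Roy, and S. Sundaram, "On the complexity and approximability of optimal sensor selection and attack for Kalman filtering," arXiv:2003.11951, 2020.

[11] M. Bellare, S. Goldwasser, C. Lund, and A. Russell, "Efficient probabilistically checkable proofs and applications to approximation," in *Proc. STOC*, 1993.

[12] S. Arora, L. Babai, J. Stern, and Z. Sweedyk, "The hardness of approximate optima in lattices, codes, and systems of linear equations," *Journal of Computer and System Sciences*, vol. 54, no. 2, pp. 317–331, 1997.

[13] B. K. Natarajan, "Sparse approximate solutions to linear systems," *SIAM Journal on Computing*, vol. 24, no. 2, pp. 227–234, 1995.

[14] A. Borodin, M. N. Nielsen, and C. Rackoff, "(Incremental) priority algorithms," *Algorithmica*, vol. 37, no. 4, pp. 295–326, 2003.
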